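\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\x}{\vec{x}}
\newcommand{\z}{\vec{z}}
\newcommand{\one}{\vec{1}}
\newcommand{\xn}{\vec{x}^{\,(n)}}
\newcommand{\qn}{q^{(n)}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\par\nopagebreak\noindent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{On the Priors for Which the ELBO of a Linear\\ Generative Model Equals a Sum of Entropies}
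\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
L\"ucke and Warnken proved that the variational lower bound (ELBO) equals a sum of three entropies at its stationary points if a model is built from exponential families and satisfies a parameterization criterion. Here we determine how far this result extends for linear models with Gaussian noise and independent latents of a fixed density $f$. In this class, which contains probabilistic PCA, factor analysis, sparse coding and noisy ICA, their theorem reaches the exponential power priors. For scalar or diagonal noise covariance we show that no further prior can be added, even if inference is exact: every other prior violates the equality at a strict local maximum for some finite data set. For a full noise covariance, however, the theorem is not optimal. With exact inference, the equality then holds if and only if $f$ solves an equation $f\,(\log f+\HH[f])=cf''+((az+b)f)'$. We construct a two-parameter family of analytic sparse priors that solve it, and prove that these and the exponential powers are its only symmetric unimodal solutions. We also construct solutions with arbitrarily many modes. For the new priors the equality depends on the quality of inference: with Gaussian variational distributions, ELBO and entropy sum differ by exactly $c$ times the average Fisher divergence to the true posteriors.
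\end{abstract}

\section{Introduction}

We study generative models with latents $\z\in\R^K$ and observables $\x\in\R^D$ of the form
\begin{align}
p(\z)=\prod_{k=1}^K f(z_k),\qquad p_\Theta(\x\,|\,\z)=\NN(\x;\,W\z+\mu,\,\Sigma), \label{eq:model}
\end{align}
where the density $f$ is fixed and $\Theta=(W,\mu,\Sigma)$ is learned. For data $\x^{\,(1)},\dots,\x^{\,(N)}$ and variational distributions $\qn$, we compare the ELBO
\begin{align}
\FF&=\frac1N\sum_n\HH[\qn]+\frac1N\sum_n\E_{\qn}\big[\log p(\z)+\log p_\Theta(\xn|\,\z)\big]
\intertext{with the entropy sum}
\Ss&=\frac1N\sum_n\HH[\qn]-\HH[p(\z)]-\HH[p_\Theta(\x\,|\,\z)].
\end{align}
L\"ucke and Warnken \cite{LW} gave general sufficient conditions for $\FF=\Ss$ to hold at all stationary points, for any data and any variational family. For (\ref{eq:model}) their conditions are met by priors such as $f\propto e^{-|z|^\alpha}$, once the column norms of $W$ are turned into scale parameters of the prior (as in their Example~2 and in \cite{Velychko}). They name Student-t and Gaussian mixture priors as cases that are not covered. This leaves open for which priors the equality is actually true.

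The answer is governed by a single differential equation. For exact posteriors and a full noise covariance, we show that $\FF=\Ss$ holds at all stationary points for all data if and only if there are real numbers $a,b,c$ with
\begin{align}
f\,\big(\log f+\HH[f]\big)\;=\;c\,f''+\big((az+b)\,f\big)'. \label{eq:main}
\end{align}
The solutions with $c=0$ are the exponential powers. Solutions with $c\neq0$ rely on a mechanism that does not occur in \cite{LW}. Adding Gaussian noise to the latents, an operation generated by $f''$, has the same effect on $\x$ as adding a multiple of $WW\T$ to $\Sigma$. Stationarity in the \emph{noise} parameters can therefore help to turn the \emph{prior} term of the ELBO into an entropy.

\medskip\noindent{\bf Own contributions.}
Among positive continuous densities with finite variance and entropy, the equality holds for exactly the following priors (Corollary~\ref{cor} and Theorem~\ref{th:gauss}):
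\begin{center}
\begin{tabular}{l|ll}
 & scalar or diagonal $\Sigma$, $D\ge2$ & full $\Sigma$\\ \hline
exact posteriors & exponential powers & all solutions of (\ref{eq:main})\\
Gaussian $\qn$ ($f$ smooth, $K\le D$) & exponential powers & exponential powers
\end{tabular}
\end{center}
In three of the four cases, the result of \cite{LW} thus cannot be improved. In the fourth it can. Theorem~\ref{th:sol} constructs new solutions of (\ref{eq:main}) and lists all symmetric unimodal ones. Theorem~\ref{th:gauss} computes $\FF-\Ss$ for these priors under Gaussian inference and shows that it is never zero. The new priors are therefore out of reach of every argument that, like the one in \cite{LW}, applies to all variational families.

\medskip\noindent{\bf Relation to other contributions.}
Entropy sums were first derived under idealized conditions, with relaxations for expectation maximization (EM) in probabilistic PCA and sparse coding \cite{LH}. Results at all stationary points are known for Gaussian variational autoencoders \cite{Damm}, for sparse coding with a Laplace prior \cite{Velychko}, and for the models collected in \cite{Warnken}. All of these give sufficient conditions. Theorem~2 of \cite{LW} admits arbitrary base measures, but it concerns pseudo entropies and not the Shannon entropies in $\Ss$. The criterion of \cite{LW} can be read as requiring that raising a density to a power is a direction within the model. That the derivative in this direction is a difference of cross-entropy and entropy is also known from temperature scaling \cite{Mattei}. Models of the form (\ref{eq:model}) with a full noise covariance are used in noisy independent component analysis (ICA) \cite{Attias,Arora}. Deriving a differential equation for a density from a property of its likelihood equations goes back to Gauss (see \cite{DLS}).

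Special cases of (\ref{eq:main}) have been studied in analysis. For $a=b=0$ and $c<0$ the only decaying solutions are Gaussian \cite{AC}. For $c=-1$, $b=0$ and $0<a<1$, the function $fe^{-az^2/4}$ is a standing wave of the logarithmic Schr\"odinger equation with a repulsive harmonic potential. Carles and Su \cite{CS} found two Gaussian solutions of that equation, and multi-bump solutions are known for other potentials (e.g.\ \cite{TZ}). Our multimodal priors are obtained by counting oscillations in a shooting argument, a classical technique (e.g.\ \cite{MTW}). We know of no earlier link between such equations and the ELBO.

\section{The Considered Models and Priors}

\begin{definition}[Priors and Models]
A \emph{prior} is a continuous probability density $f\colon\R\to(0,\infty)$ with finite variance and $\int f|\log f|<\infty$. It is \emph{smooth} if $\log f$ is $C^2$ and $(\log f)''$ is bounded by a polynomial. In (\ref{eq:model}), $W\in\R^{D\times K}$ and $\mu\in\R^D$ are unrestricted, and $\Sigma$ ranges over the positive definite elements of a linear space $\CC$. The noise is \emph{full} if $\CC$ consists of all symmetric matrices. It is \emph{restricted} if $D\ge2$ and $\CC$ consists of the diagonal matrices or of the multiples of the identity.
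\end{definition}

\begin{definition}[Entropy Sum Property]
Under \emph{exact inference}, $\qn=p_\Theta(\z\,|\,\xn)$. Then $\FF$ and the average log-likelihood have the same value and the same $\Theta$-gradient, and a stationary point is a zero of this gradient. Under \emph{Gaussian inference}, each $\qn$ is a Gaussian with its own mean and full covariance, and a stationary point is stationary in these parameters and in $\Theta$. In either case, the model has the \emph{entropy sum property} if the gap $\Delta:=\FF-\Ss$ is zero at every stationary point for every finite data set.
\end{definition}

\begin{definition}[Entropy Equation]
A prior \emph{solves the entropy equation} with coefficients $(a,b,c)$ if (\ref{eq:main}) holds in the sense of distributions.
\end{definition}

\noindent Write $u=f(\log f+\HH[f])$ and $\hat f(t)=\int e^{itz}f(z)\dd z$. Then (\ref{eq:main}) is equivalent to
\begin{align}
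\hat u(t)=-a\,t\hat f'(t)-(ibt+ct^2)\,\hat f(t). \label{eq:fourier}
\end{align}
If (\ref{eq:main}) holds with some constant in place of $\HH[f]$, setting $t=0$ shows that this constant is $\HH[f]$. If $f$ is $C^2$ and $y:=-(\log f)'$, the equation reads
\begin{align}
\log f+\HH[f]=c\,(y^2-y')+a\,(1-zy)-b\,y. \label{eq:point}
\end{align}
Every solution with $c\neq0$ is $C^2$, since $cf'+(az+b)f$ is a primitive of the continuous function $u$. Rescaling $f$ to $f(z/\lambda)/\lambda$ changes the coefficients to $(a,\lambda b,\lambda^2c)$.

\begin{example}[Exponential Powers]\label{ex:power}
We call $f$ an \emph{exponential power} if $f(z)\propto\exp(-k_\pm|z-z_0|^\alpha)$ with $\alpha>0$, where a constant $k_+>0$ is used to the right of $z_0$ and a constant $k_->0$ to the left. Gaussian and Laplace priors are of this form. Differentiating $(z-z_0)f$ shows that $f$ solves the entropy equation with coefficients $(1/\alpha,\,-z_0/\alpha,\,0)$.

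There are no other solutions with $c=0$. In that case $f$ is $C^1$ wherever $az+b\ne0$, and $L=\log f+\HH[f]-a$ satisfies $(az+b)L'=L$. We get $L=0$ if $a=b=0$, and $L=ke^{z/b}$ if $a=0\neq b$. If $a\ne0$, we get $L=-k_\pm|z+b/a|^{1/a}$. Only the last case, with $a>0$ and $k_\pm>0$, gives an integrable $f$.
\end{example}

\begin{example}[A Smooth Laplace Prior]
Fix $0<v<\frac12$ and let $V$ solve
\[
V''=v\,\exp\big(2V-2v-z^2/2\big),\qquad V(0)=v,\quad V'(0)=0 .
\]
Like the Huber loss, $V$ is convex, approximately quadratic near zero and asymptotically linear. The prior $f\propto e^{-V}$ solves the entropy equation with coefficients $(1,0,1)$. This is the case $\alpha=1$ of Theorem~\ref{th:sol} below, where differentiating (\ref{eq:ivp}) gives $V'''=(2V'-z)V''$.
\end{example}

\begin{example}[Counter-Examples: Student-t, Logistic and Mixture Priors]\label{ex:counter}
Suppose that $y=-f'/f$ extends to a meromorphic function on $\mathbb{C}$ that has a simple pole. If (\ref{eq:point}) held, its right-hand side would be a meromorphic primitive of $-y$. This is impossible, because derivatives of meromorphic functions have zero residues. The argument excludes Student-t priors with $\nu>2$ degrees of freedom, where $y=(\nu+1)z/(\nu+z^2)$, and the logistic prior, where $y=\tanh(z/2)$. It also excludes every finite Gaussian mixture that is not itself Gaussian. Such a density is entire of order at most two, so it has a complex zero by Hadamard's factorization theorem.
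\end{example}

\section{Equality to Entropy Sums for Exact Posteriors}

Let $\langle\cdot\rangle=\frac1N\sum_n\E_{\qn}[\cdot]$ and $r=\xn-W\z-\mu$. The noise model contributes $\frac12\langle D-r\T\Sigma^{-1}r\rangle$ to the gap. This is the derivative of $\FF$ along $\Sigma\mapsto e^{-t}\Sigma$, so it vanishes at stationary points (cf.\ \cite{Damm,Warnken}). For both kinds of inference, we therefore have at stationary points
\begin{align}
\Delta=\Big\langle\sum_k\big(\log f(z_k)+\HH[f]\big)\Big\rangle. \label{eq:gap}
\end{align}
For exact inference, this is the data average of
\[
g(\x):=\E_{p_\Theta(\z|\x)}\Big[\sum_k\big(\log f(z_k)+\HH[f]\big)\Big].
\]

We write $\partial_\tau$ for the derivative in a direction $\tau=(\dot W,\dot\mu,\dot\Sigma)$, where $\dot\Sigma$ may be any symmetric matrix. Locally uniformly in $\Theta$, the $\Theta$-derivatives of order $j\le2$ of $p_\Theta(\x\,|\,\z)$ are bounded by a multiple of $(1+|\z|)^j(1+|r|)^{2j}p_\Theta(\x\,|\,\z)$. Since $f$ has finite variance, the marginal $p_\Theta(\x)$ can be differentiated twice under the integral. The gradient $s(\x)$ and the Hessian $M(\x)$ of $\log p_\Theta(\x)$ with respect to the model parameters, as well as $g(\x)$, are thus continuous in $\x$. They are integrable under $p_\Theta$, with
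\begin{align}
\E_{p_\Theta}[s]=0,\qquad \E_{p_\Theta}[g]=0,\qquad \E_{p_\Theta}[M]=-\E_{p_\Theta}[ss\T]. \label{eq:means}
\end{align}
Here $s$ is square integrable because it is the posterior mean of the square integrable complete-data score. If $w_k$ are the columns of $W$ and $\Gamma(\xi)=\exp(i\mu\cdot\xi-\frac12\xi\T\Sigma\xi)$, the Fourier transforms of $p_\Theta$ and $gp_\Theta$ are
\begin{align}
\hat p_\Theta(\xi)=\Gamma(\xi)\prod_k\hat f(w_k\cdot\xi),\qquad
\widehat{gp_\Theta}(\xi)=\Gamma(\xi)\sum_k\hat u(w_k\cdot\xi)\prod_{j\ne k}\hat f(w_j\cdot\xi). \label{eq:ft}
\end{align}
Differentiating the first of these gives
\begin{align}
\widehat{\partial_\tau p_\Theta}(\xi)=\big(i\dot\mu\cdot\xi-\tfrac12\xi\T\dot\Sigma\xi\big)\,\hat p_\Theta(\xi)
+\Gamma(\xi)\sum_k(\dot w_k\cdot\xi)\,\hat f'(w_k\cdot\xi)\prod_{j\ne k}\hat f(w_j\cdot\xi). \label{eq:dft}
\end{align}
If $W$ has full column rank, $\xi_k$ denotes a vector with $w_k\cdot\xi_k=1$ and $w_j\cdot\xi_k=0$ for $j\neq k$.

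We need three lemmas. The first is quoted from the literature, and the second is an infinitesimal form of the classical identifiability of ICA.

\begin{lemma}[Seymour and Zaslavsky \cite{SZ}]\label{lem:SZ}
Let $\Omega$ be a path-connected space with a probability measure $P$ that is positive on non-empty open sets. If $h\colon\Omega\to\R^m$ is continuous and integrable, then $\int h\dd P$ is the unweighted average of $h$ over finitely many points of $\Omega$.
\end{lemma}

\begin{lemma}\label{lem:indep}
If $f$ is not Gaussian and $W$ has full column rank, then $\partial_\tau p_\Theta\equiv0$ implies $\tau=0$.
\end{lemma}
\begin{proof}
Near zero, $\psi=\log\hat f$ is $C^2$. Its derivative is not affine on any neighborhood of zero, since otherwise $f$ would have the moments of a Gaussian and hence be Gaussian. By (\ref{eq:dft}), for small $\xi$,
\begin{align}
\sum_j(\dot w_j\cdot\xi)\,\psi'(w_j\cdot\xi)=\tfrac12\xi\T\dot\Sigma\xi-i\dot\mu\cdot\xi. \label{eq:quad}
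\end{align}
Fix $k$. Inserting $\xi=t\xi_k$ and dividing by $t$ shows that $(\dot w_k\cdot\xi_k)\psi'(t)$ is affine in $t$, so $\dot w_k\cdot\xi_k=0$. Now differentiate (\ref{eq:quad}) at $t\xi_k$ in a direction $\zeta\perp w_k$. The $k$-th term gives $(\dot w_k\cdot\zeta)\psi'(t)$ and all other terms are affine in $t$, so $\dot w_k\cdot\zeta=0$. As $\xi_k$ and $w_k^\perp$ span $\R^D$, we get $\dot w_k=0$. Then (\ref{eq:quad}) gives $\dot\mu=0$ and $\dot\Sigma=0$.
\end{proof}

\begin{lemma}\label{lem:transfer}
(A) If $f$ solves the entropy equation with coefficients $(a,b,c)$, then for every $\Theta$
\begin{align}
g=\partial_\tau\log p_\Theta\qquad\text{with}\qquad\tau=\big({-aW},\ {-bW\one},\ 2c\,WW\T\big). \label{eq:tau}
\end{align}
(B) If $W$ has full column rank and $g=\partial_\tau\log p_\Theta$ for some $\tau$, then $f$ solves the entropy equation.
\end{lemma}
\begin{proof}
For (A), insert (\ref{eq:fourier}) with $t=w_k\cdot\xi$ into the second formula of (\ref{eq:ft}). Since $\sum_kw_k\cdot\xi=W\one\cdot\xi$ and $\sum_k(w_k\cdot\xi)^2=\xi\T WW\T\xi$, the result is (\ref{eq:dft}) for the stated $\tau$.

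For (B), compare (\ref{eq:ft}) and (\ref{eq:dft}) at $\xi=t\xi_1$. Using $\hat f(0)=1$ and $\hat u(0)=0$, we obtain
\[
\hat u(t)=(\dot w_1\cdot\xi_1)\,t\hat f'(t)+\Big(it\,\dot\mu\cdot\xi_1+t\hat f'(0)\sum_{k>1}\dot w_k\cdot\xi_1-\tfrac12t^2\,\xi_1\T\dot\Sigma\xi_1\Big)\hat f(t).
\]
As $\hat f'(0)$ is purely imaginary, this is (\ref{eq:fourier}) with real coefficients.
\end{proof}

\begin{theorem}[Necessary and Sufficient Condition]\label{th:exact}
Consider exact inference, a prior $f$ and parameters $\Theta$, and the condition
\begin{align}
\text{$f$ solves the entropy equation with coefficients such that $c\,WW\T\in\CC$.} \label{eq:cond}
\end{align}
\begin{itemize}
\item[(A)] If (\ref{eq:cond}) holds, then $\FF=\Ss$ for every data set for which $\Theta$ is stationary.
\item[(B)] If (\ref{eq:cond}) fails and $W$ has full column rank, then there is a finite data set for which $\Theta$ is a strict local maximum of the likelihood and $\FF\neq\Ss$.
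\end{itemize}
\end{theorem}
\begin{proof}
We treat the two directions separately.
\step{Sufficiency}
By (\ref{eq:gap}) and Lemma~\ref{lem:transfer}(A), $\Delta$ is the derivative of the average log-likelihood in the direction (\ref{eq:tau}). By (\ref{eq:cond}), this direction lies within the model. Hence $\Delta=0$.

\step{Necessity}
By Example~\ref{ex:power}, $f$ is not Gaussian. By Lemma~\ref{lem:indep}, the components of $s$ are linearly independent, so $\E_{p_\Theta}[M]$ is negative definite. Suppose that $g$ were a linear combination of these components, i.e., $g=\partial_\tau\log p_\Theta$ with $\dot\Sigma\in\CC$. Then $f$ would solve the entropy equation by Lemma~\ref{lem:transfer}(B). Lemmas~\ref{lem:transfer}(A) and~\ref{lem:indep} would give $2cWW\T=\dot\Sigma\in\CC$, contrary to our assumption. Since $s$ and $g$ have mean zero, the components of $(1,s,g)$ are therefore linearly independent.

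The linear map $\kappa\mapsto\E_{p_\Theta}[\kappa\,(1,s,g)]$ on bounded measurable functions is consequently onto, because a vector orthogonal to its range would give a linear relation. Choose $\kappa$ with image $(0,0,1)$. For small $\eta>0$, $P=(1+\eta\kappa)p_\Theta$ is a positive probability density. By (\ref{eq:means}), $\E_P[s]=0$, $\E_P[g]=\eta$, and $\E_P[M]$ is negative definite. Lemma~\ref{lem:SZ} with $h=(s,g,M)$ provides a finite data set with the same three averages. For these data, $\Theta$ is a strict local maximum and $\Delta=\eta$.
\end{proof}

\begin{corollary}\label{cor}
Consider exact inference with any $D$ and $K$. For full noise, the entropy sum property holds if and only if $f$ solves the entropy equation. For restricted noise, it holds if and only if $f$ is an exponential power.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:exact}(A) and Example~\ref{ex:power}. For necessity with $K=1$, apply Theorem~\ref{th:exact}(B) to $W=(1,\dots,1)\T$. For restricted noise, $cWW\T\in\CC$ then forces $c=0$, and Example~\ref{ex:power} applies. For $K>1$, append zero columns to $W$. The gradient with respect to such a column is $\int zf\dd z$ times the $\mu$-gradient, so the point remains stationary. The added latents have posterior $f$ and contribute nothing to (\ref{eq:gap}).
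\end{proof}

\noindent By Example~\ref{ex:counter}, the equality is thus false for Student-t and Gaussian mixture priors of any fixed shape within our class, whichever noise model is used.

\section{The Solutions of the Entropy Equation}

Corollary~\ref{cor} extends the result of \cite{LW} only if there are non-Gaussian solutions with $c\ne0$. We now construct them. For a symmetric solution, reflecting (\ref{eq:main}) and subtracting gives $bf'=0$, so $b=0$. After rescaling, $c=\epsilon\in\{+1,-1\}$. By (\ref{eq:point}), $V=a-\HH[f]-\log f$ and $y=V'$ satisfy
\begin{align}
y'=y^2-\epsilon a\,zy+\epsilon V. \label{eq:V}
\end{align}
Conversely, if $V$ solves (\ref{eq:V}) on $\R$ and $e^{-V}$ is proportional to a prior, then this prior solves the entropy equation with coefficients $(a,0,\epsilon)$.

\begin{lemma}\label{lem:tri}
Let $V$ solve (\ref{eq:V}) on $[0,Z)$ with $y(0)=0$, $y'(0)=v>0$ and $y>0$ on $(0,Z)$. Put $\gamma=\epsilon(a-\frac12)$ and $t(z)=y(z)/z$.
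\begin{itemize}
\item[(i)] If $v=\gamma$, then $y=\gamma z$.
\item[(ii)] If $v>\gamma$, then $Z<\infty$.
\item[(iii)] If $v<\gamma$, then $t$ is non-increasing, so $t\le v$. If moreover $\epsilon(1-a)\ge0$, then $y'>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w=y'$ and $m=\exp(\epsilon az^2/2-2V)$. Differentiating (\ref{eq:V}) once and twice gives
\begin{align}
w'&=(2y-\epsilon az)\,w+\epsilon(1-a)\,y, \label{eq:w1}\\
(mw')'&=2m\,w\,(w-\gamma),\qquad w(0)=v,\quad w'(0)=0. \label{eq:w2}
\end{align}
(i) By (\ref{eq:w2}), $w-\gamma$ solves a linear homogeneous equation with zero initial data.

(ii) By (\ref{eq:w2}), $w$ increases as long as $w>\max\{\gamma,0\}$, and hence throughout. Suppose $Z=\infty$. Then $w$ and its running average $t$ have a common limit $t_\infty\in[v,\infty]$. If $t_\infty=\infty$, then $|V|\le|V(0)|+zy$ and (\ref{eq:V}) give $y'\ge y^2/2$ for large $z$, so $y$ blows up at a finite point. If $t_\infty<\infty$, then $V/z^2\to t_\infty/2$. Dividing (\ref{eq:V}) by $z^2$ gives $0=t_\infty(t_\infty-\gamma)$ in the limit, which is false.

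(iii) By (\ref{eq:w2}), $w'<0$ for $z>0$ up to and including the first zero $z_1$ of $w$, if there is one. On this range $y$ is concave, so $t$ is non-increasing. If $z_1$ exists, then (\ref{eq:w1}) at $z_1$ shows that $\epsilon(1-a)<0$. By (\ref{eq:w1}), $w'<0$ then holds at every zero of $w$, so $w<0$ beyond $z_1$. There $y$ is positive and decreasing, and so is $t$.
\end{proof}

\begin{theorem}[New Priors with Entropy Sums]\label{th:sol}\
\begin{itemize}
\item[(A)] Let $0<\alpha<2$ and $0<v<\frac1\alpha-\frac12$. The solution of
\begin{align}
V''=(V')^2-\frac{z}{\alpha}\,V'+V,\qquad V(0)=v,\quad V'(0)=0 \label{eq:ivp}
\end{align}
exists on $\R$, and $V(z)/|z|^\alpha$ has a finite positive limit as $|z|\to\infty$. The density $f_{\alpha,v}\propto e^{-V}$ is a smooth, real analytic, symmetric and unimodal prior, and it is log-concave if $\alpha\ge1$. It solves the entropy equation with coefficients $(1/\alpha,0,1)$.
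\item[(B)] Up to scale, the symmetric unimodal solutions of the entropy equation are exactly the priors $f_{\alpha,v}$ and the priors proportional to $e^{-|z|^\alpha}$ with $\alpha>0$.
\item[(C)] There are smooth symmetric solutions with $c=-1$ and arbitrarily many modes.
\end{itemize}
\end{theorem}
\begin{proof}
Part (C) is proved in Appendix~\ref{app:modes}.
\step{Existence}
Equation (\ref{eq:ivp}) is (\ref{eq:V}) with $\epsilon=1$ and $a=1/\alpha$. Its maximal solution is even and analytic, with $y'(0)=v<\gamma$. At a first positive zero of $y$ we would have $y'=V>0$, which is impossible. So Lemma~\ref{lem:tri}(iii) gives $0<y\le vz$ for $z>0$. Hence the solution is global, and $V$, $V'$ and $V''$ are polynomially bounded. For $\alpha\ge1$, the same lemma gives $V''>0$.

\step{Tails}
Let $\rho=zy/V$. Then (\ref{eq:V}) reads $y'=V\,(1-(a-t)\rho)$, so
\begin{align}
z\rho'=\rho-\rho^2+z^2\big(1-(a-t)\rho\big). \label{eq:rho}
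\end{align}
Put $\beta=\max\{1,1/(a-v)\}<2$. Since $t\le v$, the right-hand side is negative whenever $\rho>\beta$. As $\rho(0)=0$, we get $0\le\rho\le\beta$ and hence $V=O(z^\beta)$. Using $zt\rho=\rho^2V/z$, we rewrite (\ref{eq:rho}) as
\begin{align}
(\rho-\alpha)'+az\,(\rho-\alpha)=\frac{\rho-\rho^2+\rho^2V}{z}=O(z^{\beta-1}). \label{eq:rho2}
\end{align}
Integrating from $z=1$ with the factor $e^{az^2/2}$ gives $\rho-\alpha=O(z^{\beta-2})$. So $(\log V-\alpha\log z)'=(\rho-\alpha)/z$ is integrable at infinity, and $V/z^\alpha$ has a finite positive limit. In particular, $e^{-V}$ is proportional to a prior. This proves (A).

\step{Completeness}
For $c=0$, see Example~\ref{ex:power}. Otherwise we may assume (\ref{eq:V}), with $y(0)=0$ and $y\ge0$ on $(0,\infty)$. Equation (\ref{eq:w1}) can be read as a linear homogeneous second-order equation for $y$. Since $y\not\equiv0$, it has no double zero. Thus $v:=y'(0)>0$ and $y>0$ on $(0,\infty)$. By Lemma~\ref{lem:tri}, either $f$ is Gaussian or $v<\gamma$.

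If $v<\gamma$ and $\epsilon=1$, then $a>\frac12$, $V(0)=v$ and $f=f_{1/a,v}$. If $v<\gamma$ and $\epsilon=-1$, then $\kappa:=\max\{0,2(v+a)\}<1$. Since $t$ is non-increasing, $V(z)-V(0)\ge zy/2$. Therefore
\[
y'=(t+a)\,zy-V\le\kappa\,(V-V(0))-V .
\]
As $f$ is integrable and monotone on $(0,\infty)$, $V\to\infty$. So $y'\to-\infty$, which contradicts $y>0$. This proves (B).
\end{proof}

\noindent The coefficients of a non-Gaussian solution are unique by Lemmas~\ref{lem:indep} and~\ref{lem:transfer}(A), and $v=V''(0)$. So different pairs $(\alpha,v)$ give priors that are not rescalings of each other. Unlike for exponential powers, a power $f_{\alpha,v}^{\,\kappa}$ with $\kappa\ne1$ is never proportional to a rescaling of $f_{\alpha,v}$. Indeed, $\kappa V(z)=V(\lambda z)+\text{const}$ would require $\kappa=\lambda^2$ at the origin and $\kappa=\lambda^\alpha$ in the tails.

For each $\alpha$, the family connects the Gaussian to an exponential power. As $v\uparrow\gamma$, $V$ tends to $\gamma+\gamma z^2/2$ by continuous dependence on initial data. As $v\downarrow0$, define $\lambda>0$ by $V(\lambda)=1$. Then $\lambda\to\infty$, because $V\le v(1+z^2/2)$. Fix $x>0$. Since $\rho\le2$, we have $V\le\max\{1,x^2\}$ on $[1,\lambda\max\{1,x\}]$. There (\ref{eq:rho2}) gives $\rho-\alpha=O(z^{-2})$ uniformly in $v$. Hence $V(\lambda x)=\exp\int_\lambda^{\lambda x}\rho\,z^{-1}\dd z\to x^\alpha$.

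\section{Entropy Sums for Gaussian Variational Distributions}

For the models of \cite{LW}, the equality is insensitive to errors of inference. For the new priors, the gap measures these errors.

\begin{theorem}[The Gap Is a Fisher Divergence]\label{th:gauss}
Consider Gaussian inference and a smooth prior $f$.
\begin{itemize}
\item[(A)] At every stationary point at which (\ref{eq:cond}) holds,
\begin{align}
\FF-\Ss\;=\;\frac cN\sum_{n=1}^N\E_{\qn}\Big[\big|\nabla_{\z}\log\qn(\z)-\nabla_{\z}\log p_\Theta(\z\,|\,\xn)\big|^2\Big]. \label{eq:fisher}
\end{align}
If $f$ is not Gaussian, each expectation in (\ref{eq:fisher}) is strictly positive.
\item[(B)] Let $K\le D$. For full as well as restricted noise, the entropy sum property holds if and only if $f$ is an exponential power. Otherwise it fails at a stationary point at which $W$ has full column rank.
\end{itemize}
\end{theorem}
\begin{proof}
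Part (B) is proved in Appendix~\ref{app:gauss}. For (A), let $Y=(y(z_1),\dots,y(z_K))$ and $\ell=W\T\Sigma^{-1}r$. The vector in (\ref{eq:fisher}) is $\delta=\nabla\log\qn+Y-\ell$. By (\ref{eq:point}) and (\ref{eq:gap}),
\begin{align}
\Delta=c\,\big\langle|Y|^2-\dv Y\big\rangle+a\,\big\langle K-\z\cdot Y\big\rangle-b\,\big\langle\one\cdot Y\big\rangle. \label{eq:three}
\end{align}

\step{Stationarity in the variational parameters}
If $B(\z)$ is an affine vector field, the image of $\qn$ under $\z\mapsto\z+tB(\z)$ is again Gaussian. The derivative of $\FF$ at $t=0$ must therefore vanish. With an integration by parts, this gives the usual conditions of Gaussian variational inference (cf.\ \cite{OA}):
\begin{align}
0=\E_{\qn}\big[\dv B+B\cdot(\ell-Y)\big]=-\E_{\qn}[B\cdot\delta]. \label{eq:affine}
\end{align}

\step{Stationarity in the model parameters}
Choosing $B=\one$, $B=\z$ and $B=c\ell$ in (\ref{eq:affine}) gives
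\[
\langle\one\cdot Y\rangle=\langle\one\cdot\ell\rangle,\qquad
\langle\z\cdot Y-K\rangle=\langle\z\cdot\ell\rangle,\qquad
c\langle\ell\cdot Y\rangle=c\,\big\langle|\ell|^2-\tr(W\T\Sigma^{-1}W)\big\rangle .
\]
The right-hand sides are the derivatives of $\FF$ in the directions $\dot\mu=W\one$, $\dot W=W$ and $\dot\Sigma=2cWW\T$. So all three are zero.

\step{Conclusion}
Only the first term of (\ref{eq:three}) remains, and integration by parts gives
\[
\Delta=c\,\big\langle Y\cdot(Y+\nabla\log\qn)\big\rangle=c\,\langle Y\cdot\delta\rangle+c\,\langle Y\cdot\ell\rangle=c\,\langle Y\cdot\delta\rangle .
\]
Since $\delta-Y$ is affine, (\ref{eq:affine}) gives $\langle Y\cdot\delta\rangle=\langle|\delta|^2\rangle$. This is (\ref{eq:fisher}). Finally, $\delta\equiv0$ would make $y$ affine and $f$ Gaussian.
\end{proof}

\noindent For $f_{\alpha,v}$ and full noise, we thus have $\FF=\Ss$ at every stationary point of exact inference, and $\FF>\Ss$ at every stationary point of Gaussian inference. For the multimodal priors of Theorem~\ref{th:sol}(C), the inequality is reversed. An invertible affine change of the latents preserves both the Gaussian family and the gap. So no such reparameterization can bring these models under the hypotheses of Theorem~1 of \cite{LW}.

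\section{Discussion}

For linear models with Gaussian noise and a prior of fixed shape, we have located the limit of the entropy sum result. With the noise models of sparse coding and factor analysis, the priors reached by \cite{LW} are the only possible ones, even if one asks for equality only at the stationary points of exact EM. With a full noise covariance, the equality extends to the solutions of (\ref{eq:main}) and no further.

The new mechanism does not require the linear layer to be the last one. Lemma~\ref{lem:transfer}(A) states that $gp_\Theta=\partial_\tau p_\Theta$, and this identity can be integrated against any bounded likelihood. Suppose that a linear layer with full noise is hidden and feeds a non-linear decoder with separate parameters and bounded likelihood. Then the prior term of the ELBO still equals $-\HH[p(\z)]$ at stationary points of exact inference.

Several questions remain open. Our counter-examples for exact inference are strict local maxima (for full column rank), and we have not shown that they can be made global. Asymmetric and multimodal solutions are characterized by (\ref{eq:main}), but we have not listed them all. Theorem~\ref{th:gauss}(B) assumes a smooth prior and $K\le D$. Finally, learned shape parameters of the prior would add their derivatives to the right-hand side of (\ref{eq:main}), and our classification does not cover that case.

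\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:sol}(C)}\label{app:modes}

For $\epsilon=-1$ and $\varphi=e^{-V}$, equation (\ref{eq:V}) becomes
\begin{align}
\varphi''-az\varphi'+\varphi\log\varphi=0. \label{eq:phi}
\end{align}
For $a\ge0$, let $\varphi$ be the solution with $\varphi(0)=\frac32$ and $\varphi'(0)=0$, on the maximal interval $[0,Z_a)$ on which it exists and is positive. Let $n(a)$ be its number of local minima. Define
\[
G(\varphi)=\tfrac12\varphi^2\log\varphi-\tfrac14\varphi^2,\qquad E=\tfrac12(\varphi')^2+G(\varphi),\qquad\text{so that}\qquad E'=az(\varphi')^2\ge0 .
\]
The function $G$ decreases from $0$ to $-\frac14$ on $[0,1]$, then increases, and vanishes at $\sqrt e$. Hence $-\frac14<E(0)<0$. At a critical point of $\varphi$ we have $G(\varphi)=E>-\frac14$, so $\varphi\ne1$ and $\varphi''=-\varphi\log\varphi\ne0$. At a local minimum, moreover, $\varphi<1$ and therefore $E<0$.

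\step{Choice of $a$}
Let $A$ be the set of $a>0$ for which $E$ becomes positive. For $a\in A$, pick $z_1$ with $E(z_1)>0$ and $\varphi'(z_1)\ne0$. For nearby values of $a$, the solution is $C^2$-close on $[0,z_1]$. Since all zeros of $\varphi'$ are simple, it has the same number of minima there. It has none beyond $z_1$, where $E>0$. So $n$ is finite and locally constant on $A$.

For $a=0$, $E$ is constant, and $\varphi$ is positive, periodic and non-constant. By continuous dependence, $n(a)\to\infty$ as $a\downarrow0$. Hence $A$ contains no interval $(0,a_0)$. We can therefore choose $a\in(0,1)\setminus A$ with $n(a)$ as large as we wish. It remains to show that the even extension of this $\varphi$ is proportional to a smooth prior.

\step{Global existence}
We have $E\le0$ throughout, which means $y^2\le V+\frac12$. So $V\ge-\frac12$ and $V$ grows at most quadratically. Thus $Z_a=\infty$, and $V$, $y$ and $y'$ are polynomially bounded by (\ref{eq:V}). Also, $\varphi$ and $\varphi'$ are bounded.

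\step{Decay}
The energy increases to a limit $E_\infty>-\frac14$, and $\int_0^\infty z(\varphi')^2\dd z<\infty$. As $j\to\infty$, both the oscillation of $\varphi$ and the minimum of $|\varphi'|$ on $[j,j+1]$ therefore tend to zero. Hence $G(\varphi(z))\to E_\infty$. The limit points of $\varphi$ form an interval, and $G$ takes each value at most twice. So $\varphi$ has a limit $\varphi_\infty\neq1$. Since $\varphi'$ is bounded, (\ref{eq:phi}) gives
\begin{align}
\varphi'(z)=e^{az^2/2}\int_z^\infty e^{-ax^2/2}\,\varphi(x)\log\varphi(x)\dd x. \label{eq:tail}
\end{align}
If $\varphi_\infty>0$, then $z\varphi'\to a^{-1}\varphi_\infty\log\varphi_\infty\ne0$, which contradicts the boundedness of $\varphi$. So $\varphi_\infty=0$, and (\ref{eq:tail}) shows that $y>0$ on some interval $[z_2,\infty)$.

By (\ref{eq:w1}), $y''=(2y+az)y'-(1-a)y$. If $y'$ were negative at a point of $[z_2,\infty)$, it would decrease from there on, and $y$ would reach zero. So $y\ge y(z_2)>0$ on this interval, and $\varphi$ decays at least exponentially. Its even extension is thus proportional to a smooth prior, which has $2n(a)+1$ modes. \qed

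\section{Proof of Theorem~\ref{th:gauss}(B)}\label{app:gauss}

If $f$ is an exponential power, Part (A) applies with $c=0$. Now let $f$ be any other smooth prior. We first take $D=K=1$, and we construct a stationary point with $W=1$, $\mu=0$ and a small noise variance $\sigma^2$.

\step{The noiseless limit}
Let $s_0=(y,\ 1-zy,\ y^2-y')$ and $g_0=\log f+\HH[f]$, so that $fs_0=(-f',(zf)',f'')$. The components of $s_0$ are linearly independent. Indeed, a non-trivial relation would make the right-hand side of (\ref{eq:fourier}) vanish for some $(a,b,c)\neq0$, which is possible only for Gaussian $f$. We distinguish two cases.
\begin{itemize}
\item[1.] If $f$ does not solve the entropy equation, put $h_0=(s_0,g_0)$.
\item[2.] If $f$ solves it, put $h_0=s_0$. Here $c\neq0$ by Example~\ref{ex:power}.
\end{itemize}
In both cases the components of $h_0$ are linearly independent. Let $\kappa$ be a linear combination of them, and let $\chi\ge0$ be a smooth compactly supported function that equals one near zero. Integration by parts and $\int fg_0=0$ give $\int f\kappa\,\chi(z/R)\dd z\to0$ as $R\to\infty$. If $\kappa\ge0$, Fatou's lemma yields $\kappa\equiv0$. So the range of $h_0$ lies in no closed half-space whose boundary contains the origin. Hence the origin is an interior point of the convex hull of finitely many values of $h_0$. Let $I$ be a compact interval on which these values are attained.

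\step{Small noise}
For $m\in I$ and $\omega\in[\frac12,2]$, let $q=\NN(m,\sigma^2\omega)$. The ELBO of a single data point $x$ is stationary in the mean and variance of $q$ if and only if
\begin{align}
x=m+\sigma^2\E_q[y],\qquad \omega\,\big(1+\sigma^2\E_q[y']\big)=1. \label{eq:qstat}
\end{align}
With a standard normal variable $\zeta$, we have $\partial_\omega\E_q[y']=\E[y'(m+\sigma\sqrt\omega\zeta)(\zeta^2-1)]/(2\omega)$. Both this derivative and $\E_q[y']$ are bounded uniformly in $m$, $\omega$ and $\sigma\le1$. For small $\sigma$, the second equation in (\ref{eq:qstat}) therefore has a unique solution $\omega(m)$. It is continuous in $m$ and tends to one uniformly as $\sigma\to0$. The first equation then defines $x(m)$.

Up to non-zero constant factors, the derivatives of this ELBO with respect to $\mu$, $W$ and $\sigma^2$ are
\[
s_\sigma(m)=\Big(\E_q[y],\ \ \omega-m\,\E_q[y],\ \ \E_q[y]^2-\omega\,\E_q[y']\Big).
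\]
Let $g_\sigma(m)=\E_q[g_0]$, and form $h_\sigma$ in the same way as $h_0$. Then $h_\sigma$ is continuous and tends to $h_0$ uniformly on $I$. Fix $\sigma$ so small that the origin is still interior to the convex hull of $h_\sigma(I)$.

Every interior point of this hull is the mean of $h_\sigma$ under a measure with full support, obtained by mixing a finitely supported measure with a small multiple of the uniform one. By Lemma~\ref{lem:SZ}, it is also the average of $h_\sigma$ over finitely many points $m_n$. In Case~1 we choose the interior point $(0,0,0,\eta)$ with a small $\eta\ne0$, and in Case~2 we choose the origin. The data $x(m_n)$ then give a stationary point. Its gap is $\eta$ in Case~1 by (\ref{eq:gap}), and it is non-zero in Case~2 by Part~(A).

\step{General dimensions}
For $K\le D$, let $W$ consist of the first $K$ columns of the identity matrix, let $\mu=0$, and let $\Sigma$ be $\sigma^2$ times the identity. As data, take the Cartesian product of $K$ copies of the list $(x(m_n))_n$ and $D-K$ copies of $\{-\sigma,\sigma\}$. As variational distributions, take the corresponding products of the Gaussians above.

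The off-diagonal derivatives with respect to the variational covariances vanish, because the log-joint is a sum of functions of single latents. The off-diagonal derivatives with respect to $W$ and $\Sigma$ factorize over coordinates and contain a factor $\langle r_d\rangle=0$. All other derivatives vanish by the one-dimensional construction or by the choice $\pm\sigma$. So this point is stationary for full noise, and hence also for restricted noise. Its gap is $K$ times the one-dimensional gap. \qed

\end{document}
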